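\documentclass[DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Cost}{\mathscr C}
\newcommand{\Lg}{\mathcal E}
\newcommand{\inp}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\Hst}{\textnormal{(H$_{\mathrm{st}}$)}}
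\newcommand{\Hreg}{\textnormal{(H$_{\mathrm{reg}}$)}}
\newcommand{\Hsep}{\textnormal{(H$_{\mathrm{sep}}$)}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Exact convergence rates for regularized unbalanced optimal transport between discrete measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast entropic unbalanced transport plans between finitely supported measures converge as the regularization $\eps$ vanishes. In the setting where Nenna, Pegon and Tocquec stated the bound $O(\sqrt\eps)$, we prove that the error is exactly of order $\eps\log(1/\eps)$, exactly of order $\eps$, or exponentially small, and we characterize each case. In the first case the rate $O(\eps)$ announced for the potentials fails, and we replace it by an expansion in iterated logarithms of optimal length. We also prove a sharp non-asymptotic bound for arbitrary convex Csisz\'ar penalties, with no smoothness assumption.
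\end{abstract}

\tableofcontents

\section*{Notations}
\begin{itemize}
\item $\inp\cdot\cdot$ and $\|\cdot\|$ are the Euclidean product and norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms. For $Q$ positive definite, $\|u\|_Q^2=\inp{Qu}u$.
\item The relations $\succeq,\succ$, as well as products, quotients, $\exp$ and $\log$ of vectors, are taken entrywise.
\item $a\lesssim b$ means $a\le Cb$ for all small $\eps>0$, where $C$ may depend on the data but not on $\eps$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.
\item $f^*$, $\partial f$ and $\dom f$ are the conjugate, subdifferential and domain of a convex function, and $\ri$ is the relative interior.
\item $L=L_1=\log(1/\eps)$ and $L_{j+1}=\log L_j$.
\end{itemize}

\section{Introduction}

Optimal transport looks for a coupling $\gamma$ of two measures $\mu,\nu$ of equal mass that minimizes a linear cost $\inp c\gamma$. Its unbalanced version \cite{CPSV,KMV,LMS} allows different masses by charging a price for the deviation of the marginals $\gamma_1,\gamma_2$ from $\mu,\nu$:
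\begin{equation}\label{intro0}
\boxed{\min_{\gamma\succeq0}\ \inp c\gamma+F(\gamma_1,\gamma_2).}
\end{equation}
The penalty $F$ is convex, and is typically a sum of Csisz\'ar divergences $\mathrm D_\phi(\gamma_1|\mu)+\mathrm D_\phi(\gamma_2|\nu)$. Sinkhorn-type algorithms \cite{Cut,CPSV2} solve instead
\begin{equation}\label{introeps}
\boxed{\min_{\gamma\succeq0}\ \inp c\gamma+F(\gamma_1,\gamma_2)+\eps\Ent(\gamma).}
\end{equation}
We consider finitely supported measures. The solution $\gamma(\eps)$ of \eqref{introeps} then tends to the solution $\bar\gamma$ of \eqref{intro0} with least $\Ent$, and we ask how fast. We ask the same for the dual solutions $\xi(\eps)$ and $\bar\xi$.

For linear programs, including balanced transport, the plans converge exponentially fast \cite{CS}, with explicit constants \cite{Weed}. Exponential convergence persists for concave quadratic programs, whereas convex ones can have an error of order at least $\eps$ \cite{KRG}. For the entropic smoothing of a polyhedral function, Bach \cite[Section~3.1]{Bach} obtained expansions in powers of $\eps$ under strict complementarity and a rank condition. Recent asymptotics for balanced transport outside the discrete setting can be found in \cite{CGN,NPPT}.

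The closest work is that of Nenna, Pegon and Tocquec \cite{NPT}. For superlinear $F$ with a $\mathcal C^2$, locally strongly convex conjugate, their Theorems~4.6 and~4.5 state that
\[
\|\gamma(\eps)-\bar\gamma\|\lesssim\sqrt\eps\qquad\text{and}\qquad\|\xi(\eps)-\bar\xi\|\lesssim\eps .
\]
Their experiments suggest that the first bound is not optimal, and we know of no later improvement of it. The true rates depend on whether the problem is \emph{degenerate}, meaning that some saturated dual constraint carries no mass in any optimal plan.

\begin{theoremA}[Simplified statement of Theorem~\ref{thm:primal}]
Under the assumptions of \cite{NPT}, exactly one of the following holds:
\begin{enumerate}[(i)]
\item $\gamma(\eps)=\bar\gamma+\eps\log(1/\eps)\,(g+o(1))$ for some $g\ne0$;
\item $\gamma(\eps)=\bar\gamma+\eps\,(g+o(1))$ for some $g\neq0$;
\item $\|\gamma(\eps)-\bar\gamma\|\asymp\ee^{-\kappa_*/\eps}$, where $\kappa_*\in(0,+\infty]$ is the least positive dual slack.
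\end{enumerate}
Case (i) occurs if and only if the problem is degenerate.
\end{theoremA}

\begin{theoremB}[Simplified statement of Theorems~\ref{thm:dual} and~\ref{thm:logs}]
If in addition $F^*$ has a locally H\"older Hessian, there are vectors $u_j$ such that
\[
\xi(\eps)=\bar\xi+\eps\big(u_1L_1+u_2L_2+\dots+u_{N+M}L_{N+M}+u_0\big)+o(\eps),
\]
where $N,M$ are the sizes of the two supports. One has $u_1\ne0$ if and only if the problem is degenerate. For all $N,M$ there is an instance in which $u_1,\dots,u_{N+M}$ are all nonzero.
\end{theoremB}

Degenerate problems exist for the Kullback--Leibler penalty and the quadratic cost on two points (Section~\ref{sec:KL}). Hence the dual bound of \cite{NPT} does not hold as stated. The proof of \cite[Proposition~4.2]{NPT} uses that $\bar\gamma$ is positive on every saturated constraint, which is precisely nondegeneracy. Their primal bound is derived from the dual one; it is nevertheless true, by Theorem~A.

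Our third result needs no regularity. It covers, for example, total variation, Hellinger and reverse Kullback--Leibler penalties, as well as hard constraints on a marginal. All of these lie outside the scope of \cite{NPT}.

\begin{theoremC}[Simplified statement of Theorem~\ref{thm:sep}]
Let $F$ be a sum of convex functions of one variable, and assume only the standing hypothesis \Hst{} below. Let $n=\min(N,M)$. For all $\eps>0$ and $0\le r<\kappa_*$,
\[
\|\gamma(\eps)-\bar\gamma\|_1\le2n\big(\omega(r)+NMR\,\ee^{-r/(n\eps)}\big),
\]
where $\omega$ is the modulus of continuity of $\partial F^*$ at $-\bar\xi$, and $R$ is explicit.
\end{theoremC}

For every entropy function vanishing only at $1$, this bound is attained on a $2\times2$ instance, up to absolute factors on the error and on $\eps$. For the Kullback--Leibler penalty with weight $\tau$ and transported mass $m$, its leading term is $4n^2(m/\tau)\,\eps\log(1/\eps)$, which is optimal in $n,m,\tau$ and $\eps$ up to an absolute factor when $n\ge2$.

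We do not use the differential equation on which \cite{NPT} relies. We decompose $\gamma(\eps)-\bar\gamma$ into paths and cycles and exchange these between the two plans. This technique comes from the sensitivity analysis of network flows, see Granot and Veinott \cite{GV}. The rescaled variable $(\xi(\eps)-\bar\xi)/\eps$ is taken from \cite{CS,NPT}. In the degenerate case we reduce its study to that of an exponential loss with a vanishing ridge penalty. The max-margin limit of that problem is known \cite{RZH}, and Soudry et al.\ \cite[Theorem~13]{Sou} found iterated logarithms, with a bounded remainder, for gradient descent on such losses. Our induction on the dimension is inspired by their successive projections.

\paragraph{Outline of the paper.}
Section~\ref{sec:setting} contains the assumptions and optimality conditions. In Section~\ref{sec:conv} we control the error on the plan by the error on its marginals and deduce a first rate. Theorems~A and~B are proved in Section~\ref{sec:asym}, and Theorem~C in Section~\ref{sec:sep}. The examples of Section~\ref{sec:ex} establish the optimality claims.

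\section{The discrete unbalanced problem}\label{sec:setting}

\subsection{The setting}

Let $\X,\Y$ be nonempty finite sets with $N$ and $M$ elements, and let $n=\min(N,M)$. We view $V=\X\sqcup\Y$ and $E=\X\times\Y$ as the vertices and edges of a complete bipartite graph. The marginal operator $A:\R^E\to\R^V$ and its adjoint are
\[
(A\gamma)_z=\sum_{e\ni z}\gamma_e,\qquad(A^*\xi)_{x,y}=\xi_x+\xi_y .
\]
Fix a cost $c\succeq0$ and a reference measure $\rho\succ0$ in $\R^E$, and set
\[
\Ent(\gamma)=\sum_{e\in E}\gamma_e\Big(\log\frac{\gamma_e}{\rho_e}-1\Big),\qquad\gamma\succeq0 .
\]
The usual choices are $\rho=1$, as in the proofs of \cite{NPT}, and $\rho=\mu\otimes\nu$. For $F:\R^V\to\R\cup\{+\infty\}$ and $\eps\ge0$, we minimize
\[
\Cost_\eps(\gamma)=\inp c\gamma+F(A\gamma)+\eps\Ent(\gamma)\qquad\text{over }\gamma\succeq0 .
\]
The dual problem is to minimize $F^*(-\xi)$ subject to $A^*\xi\preceq c$ if $\eps=0$, and to minimize $F^*(-\xi)+\eps\inp\rho{\exp((A^*\xi-c)/\eps)}$ if $\eps>0$. The following is assumed throughout.
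\begin{description}
\item[\Hst] $F$ is proper, convex and lower semicontinuous, $A\gamma^\circ\in\ri\dom F$ for some $\gamma^\circ\succ0$, and $\Cost_0$ has a minimizer.
\end{description}

\subsection{Properties of the optimizers}

The entropy is strictly convex and superlinear, and $F$ has an affine minorant. Hence $\Cost_\eps$ has a unique minimizer $\gamma(\eps)$ for $\eps>0$, and $\Cost_0$ has a unique minimizer $\bar\gamma$ with least $\Ent$. We write $p(\eps)=A\gamma(\eps)$ and $\bar p=A\bar\gamma$.

\begin{proposition}\label{prop:kkt}
The dual problems have solutions. For $\eps=0$ these are the vectors $\bar\xi$ such that
\begin{equation}\label{kkt0}
-\bar\xi\in\partial F(\bar p),\qquad\kappa:=c-A^*\bar\xi\succeq0,\qquad\inp\kappa{\bar\gamma}=0 .
\end{equation}
For $\eps>0$ they are the vectors $\xi(\eps)$ such that
\begin{equation}\label{kkteps}
-\xi(\eps)\in\partial F(p(\eps)),\qquad\eps\log(\gamma(\eps)/\rho)=A^*\xi(\eps)-c .
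\end{equation}
\end{proposition}

\begin{proof}
Thanks to $\gamma^\circ$, the sum and chain rules for subdifferentials \cite[Theorems~23.8 and~23.9]{Roc} apply. Since $\Ent$ has no subgradient on the boundary of the orthant, the first-order conditions at $\bar\gamma$ and $\gamma(\eps)$ give vectors satisfying \eqref{kkt0} and \eqref{kkteps}. These conditions are exactly the equality cases in weak duality, so they characterize the dual solutions.
\end{proof}

We fix any dual solutions $\bar\xi$ and $\xi(\eps)$, and put
\[
G(p)=F(p)-F(\bar p)+\inp{\bar\xi}{p-\bar p}\ge0,\qquad P=\{G=0\}=\partial F^*(-\bar\xi).
\]
By \eqref{kkt0}, every $\gamma\succeq0$ satisfies
\begin{equation}\label{gap}
\Cost_0(\gamma)-\Cost_0(\bar\gamma)=\inp\kappa\gamma+G(A\gamma).
\end{equation}

\begin{definition}
Let $I_0=\{e:\kappa_e=0\}$, $S=\{e:\bar\gamma_e>0\}\subseteq I_0$ and $D=I_0\setminus S$. The problem is \emph{degenerate} if $D\neq\emptyset$. Let $\kappa_*=\min_{e\notin I_0}\kappa_e$, with $\kappa_*=+\infty$ if $I_0=E$.
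\end{definition}

By \eqref{gap}, a plan is optimal if and only if it is supported in $I_0$ and has its marginals in $P$. Every optimal plan is in fact supported in $S$. Otherwise, moving slightly from $\bar\gamma$ towards it would decrease $\Ent$, because $t\log t$ has slope $-\infty$ at $0$.

We will use two further hypotheses, separately.
\begin{description}
\item[\Hreg] $F^*$ is of class $\mathcal C^2$ near $-\bar\xi$, and $Q=\nabla^2F^*(-\bar\xi)$ is positive definite.
\item[\Hsep] $F(p)=\sum_{z\in V}f_z(p_z)$, with each $f_z$ proper, convex and lower semicontinuous.
\end{description}

\begin{remark}\label{rem:NPT}
In \cite{NPT}, $F$ is proper, convex, lower semicontinuous, superlinear and finite near the origin of $\R_+^V$, and $F^*$ is $\mathcal C^2$ and strongly convex at each point. Then $\Cost_0$ is coercive, any small $\gamma^\circ\succ0$ is suitable, and $F^*$ is finite everywhere. So \Hst{} and \Hreg{} hold. Csisz\'ar penalties satisfy \Hsep{} with $f_z(t)=q_z\phi(t/q_z)$, where $q=(\mu,\nu)\succ0$.
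\end{remark}

\section{Convergence and stability of the trajectories}\label{sec:conv}

From now on we write
\[
h=h(\eps)=\gamma(\eps)-\bar\gamma,\qquad d=d(\eps)=\frac{\xi(\eps)-\bar\xi}\eps .
\]
With this notation \eqref{kkteps} gives
\begin{equation}\label{gibbs}
\log(\gamma(\eps)/\rho)=A^*d-\kappa/\eps .
\end{equation}

\subsection{Convergence}

Comparing $\gamma(\eps)$ with $\bar\gamma$ yields
\begin{equation}\label{compare}
0\le\Cost_0(\gamma(\eps))-\Cost_0(\bar\gamma)\le\eps\big(\Ent(\bar\gamma)-\Ent(\gamma(\eps))\big).
\end{equation}
Thus $\gamma(\eps)$ is bounded, and each cluster point as $\eps\to0$ minimizes $\Cost_0$ and has entropy at most $\Ent(\bar\gamma)$. This standard argument, also used in \cite{NPT}, shows that $h\to0$.

\begin{lemma}\label{lem:reg}
Assume \Hreg. Then $G(p)\ge\alpha\|p-\bar p\|^2$ near $\bar p$ for some $\alpha>0$. The dual solutions are unique for small $\eps\ge0$, and $\xi(\eps)\to\bar\xi$. Moreover, for small $\eps$,
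\begin{gather}
Ah=-\eps Q_\eps d,\qquad\text{where }Q_\eps=\int_0^1\nabla^2F^*(-\bar\xi-t\eps d)\,\mathrm dt\longrightarrow Q,\label{lin}\\
\gamma_e(\eps)\le\rho_e\,\ee^{-\kappa_*/(2\eps)}\qquad\text{for }e\notin I_0.\label{expsmall}
\end{gather}
\end{lemma}

\begin{proof}
The map $\nabla F^*$ is a $\mathcal C^1$ diffeomorphism from an open set $O\ni-\bar\xi$ onto an open set $O'\ni\bar p$. For $p\in O'$, the convex set $\partial F(p)$ meets $O$ in exactly one point, so it is a singleton. Hence $F$ is $\mathcal C^2$ on $O'$ with $\nabla^2F(\bar p)=Q^{-1}$. This gives the growth of $G$, the uniqueness, and $\xi(\eps)=-\nabla F(p(\eps))\to\bar\xi$. Now \eqref{lin} follows from $p(\eps)=\nabla F^*(-\xi(\eps))$, and \eqref{expsmall} from \eqref{gibbs} and $\eps d\to0$.
\end{proof}

\subsection{From the marginals to the plan}\label{sec:paths}

Call $w\in\{-1,0,1\}^E\setminus\{0\}$ \emph{elementary} if its support is a simple path or a simple cycle along which its signs alternate. For a cycle, $Aw=0$. For a path, $Aw$ equals $\pm1$ at the two ends and $0$ elsewhere. The edges of a given sign form a matching. So the numbers $n_+,n_-$ of positive and negative edges satisfy
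\begin{equation}\label{count}
n_+\le n,\qquad n_-\le n,\qquad|n_+-n_-|\le1 .
\end{equation}
We say that a vector $a$ \emph{conforms} to $b$ if $a_ib_i>0$ whenever $a_i\ne0$.

\begin{lemma}\label{lem:dec}
One can write $h=\sum_k\lambda_kw_k$ with at most $NM$ terms, where $\lambda_k>0$, $w_k$ is elementary and conforms to $h$, and $Aw_k$ conforms to $Ah$. In particular,
\begin{equation}\label{weights}
|h_e|=\sum_{k:\ w_k\text{ uses }e}\lambda_k,\qquad|(Ah)_z|=\sum_{k:\ z\text{ is an end of }w_k}\lambda_k,\qquad\|h\|_1\le2n\sum_k\lambda_k .
\end{equation}
\end{lemma}

\begin{proof}
Orient $(x,y)$ from $x$ to $y$ if $h_{x,y}>0$, and from $y$ to $x$ if $h_{x,y}<0$. Then $|h|$ is a nonnegative flow, with net outflow $(Ah)_x$ at $x\in\X$ and $-(Ah)_y$ at $y\in\Y$. By the flow decomposition theorem \cite[Theorem~3.5]{AMO}, it is a positive combination of directed simple cycles and of directed simple paths, each leading from a vertex of positive net outflow to one of negative net outflow. Restoring the signs gives the $w_k$. Carath\'eodory's theorem for cones in $\R^E$ reduces their number to at most $NM$.
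\end{proof}

For each $\eps$ we fix such a decomposition. Suppose that \Hsep{} holds or that $P=\{\bar p\}$. In both cases $P=\prod_zP_z$ is a product of closed intervals. Call a vertex $z$ \emph{blocked} if $\bar p_z$ is the point of $P_z$ nearest to $p_z(\eps)$, that is, if
\[
|(Ah)_z|=\dist(p_z(\eps),P_z).
\]

\begin{lemma}[Exchange]\label{lem:exchange}
Assume \Hsep{} or $P=\{\bar p\}$. Then each $w_k$ uses an edge outside $I_0$ or is a path with a blocked end. Consequently, for all $\eps>0$,
\begin{equation}\label{transfer}
\|h\|_1\le2n\Big(\sum_{z\in V}\dist(p_z(\eps),P_z)+\sum_{e\notin I_0}\gamma_e(\eps)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $w=w_k$ is supported in $I_0$ and has no blocked end. For $0<t<\lambda_k$ let
\[
\gamma'=\bar\gamma+tw,\qquad\gamma''=\gamma(\eps)-tw .
\]
If $w_e\neq0$, then $\gamma'_e$ and $\gamma''_e$ lie strictly between $\bar\gamma_e$ and $\gamma_e(\eps)$, and $\gamma'_e+\gamma''_e=\bar\gamma_e+\gamma_e(\eps)$. So both plans are nonnegative, and strict convexity gives
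\[
\Ent(\gamma')+\Ent(\gamma'')<\Ent(\bar\gamma)+\Ent(\gamma(\eps)).
\]
At an end $z$ of $w$, which is not blocked, $P_z$ extends from $\bar p_z$ in the direction of $p_z(\eps)$. Hence $A\gamma'\in P$ for small $t$. Then $\gamma'$ minimizes $\Cost_0$, so $\Ent(\gamma')\ge\Ent(\bar\gamma)$, and therefore $\Ent(\gamma'')<\Ent(\gamma(\eps))$.

We also have $G(A\gamma'')\le G(p(\eps))$. This is clear if $w$ is a cycle. If $w$ is a path, then $P\ne\{\bar p\}$, since otherwise all vertices are blocked. So \Hsep{} holds, and $G$ is a sum of convex functions of $p_z$, each minimal at $\bar p_z$. The inequality follows because $(A\gamma'')_z$ lies between $\bar p_z$ and $p_z(\eps)$.

As $\inp\kappa w=0$, \eqref{gap} now gives $\Cost_\eps(\gamma'')<\Cost_\eps(\gamma(\eps))$, a contradiction. Estimate \eqref{transfer} follows from \eqref{weights}, since $h_e=\gamma_e(\eps)$ outside $I_0$.
\end{proof}

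\subsection{A first rate}

As in \cite{Weed}, we compare the optimality gap with the gain in entropy. Lemma~\ref{lem:exchange} lets us measure the distance to $\bar\gamma$ itself, even when the optimal plan is not unique.

\begin{proposition}\label{prop:growth}
Suppose that $G(p)\ge\alpha\|p-\bar p\|^s$ near $\bar p$, with $\alpha>0$ and $s>1$. Then $\|h\|\lesssim(\eps L)^{1/(s-1)}$. If $D=\emptyset$, then $\|h\|\lesssim\eps^{1/(s-1)}$.
\end{proposition}

\begin{proof}
Let $\delta=\|h\|_1\to0$ and $\Delta=\inp\kappa{\gamma(\eps)}+G(p(\eps))$. The convex set $P$ reduces to $\{\bar p\}$, so \eqref{transfer} gives $\delta^s\lesssim\Delta$. We need only consider those $\eps$ for which $\delta\ge\eps^{1/(s-1)}$.

In $\Ent(\bar\gamma)-\Ent(\gamma(\eps))$, the edges of $S$ contribute $O(\delta)$. For the other edges we use Young's inequality
\[
t\big(1-\log(t/\rho_e)\big)\le at+\rho_e\ee^{-a}
\]
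with $a=L/(s-1)$, so that $\ee^{-a}\le\delta$. By \eqref{gap} and \eqref{compare},
\[
\Delta\le C\eps\delta+\frac{\eps L}{s-1}\sum_{e\notin S}\gamma_e(\eps).
\]
For small $\eps$, the edges outside $I_0$ contribute at most $\frac12\inp\kappa{\gamma(\eps)}\le\Delta/2$ to the right-hand side. Hence $\delta^s\lesssim\eps\delta+\eps L\sum_{e\in D}\gamma_e(\eps)$. The last sum is at most $\delta$, and it vanishes if $D=\emptyset$.
\end{proof}

\section{Exact asymptotics for regular penalties}\label{sec:asym}

In this section \Hreg{} holds. Proposition~\ref{prop:growth} with $s=2$ and \eqref{lin} give
\begin{equation}\label{apriori}
\|h\|/\eps+\|d\|\lesssim L\quad\text{in general},\qquad\|h\|/\eps+\|d\|\lesssim1\quad\text{if }D=\emptyset .
\end{equation}

\subsection{Asymptotics of the dual trajectory}

Part (ii) of the next theorem is the case in which the convergence of $d$ stated in \cite[Proposition~4.3]{NPT} holds.

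\begin{theorem}\label{thm:dual}
Assume \Hreg.
\begin{enumerate}[(i)]
\item If $D\ne\emptyset$, then $\xi(\eps)=\bar\xi+\eps L\,u_1+o(\eps L)$, where $u_1\ne0$ is the unique minimizer of $\|u\|_Q$ subject to
\[
(A^*u)_e=0\quad(e\in S),\qquad(A^*u)_e\le-1\quad(e\in D).
\]
\item If $D=\emptyset$, then $\xi(\eps)=\bar\xi+\eps u_0+o(\eps)$, where $u_0$ is the unique minimizer of $\|u\|_Q$ subject to $(A^*u)_e=\log(\bar\gamma_e/\rho_e)$ for $e\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(u,g)$ be a cluster point of the bounded family $(d/L,\,h/(\eps L))$. By \eqref{gibbs}, $(A^*d)_e$ is bounded for $e\in S$, whereas
\[
(A^*d)_e=-L+\log L+\log\frac{\gamma_e(\eps)}{\rho_e\,\eps L}\qquad(e\in D).
\]
The last term is bounded above. Along the chosen subsequence it is also bounded below if $g_e>0$. So $u$ satisfies the constraints, and together with \eqref{lin} and \eqref{expsmall} we get
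\begin{equation}\label{limitkkt}
Ag=-Qu,\qquad g_e=0\ \ (e\notin I_0),\qquad g_e\ge0\ \text{ and }\ g_e\big((A^*u)_e+1\big)=0\ \ (e\in D).
\end{equation}
If $u'$ also satisfies the constraints, then
\[
\inp{Qu}{u'-u}=-\inp g{A^*(u'-u)}=-\sum_{e\in D}g_e\big((A^*u')_e+1\big)\ge0 .
\]
Hence $u=u_1$, and $d/L\to u_1$. The constraints on $D$ exclude $u_1=0$.

(ii) Let $(u,g)$ be a cluster point of the bounded family $(d,h/\eps)$. By \eqref{gibbs}, $u$ satisfies the constraints. Moreover $g$ is supported in $S$ and $Ag=-Qu$. So $\inp{Qu}{u'-u}=0$ for every admissible $u'$, and $u=u_0$.
\end{proof}

With slightly more regularity, the expansion can be continued down to order $\eps$.

\begin{theorem}\label{thm:logs}
Assume \Hreg, and that $\nabla^2F^*$ is H\"older continuous near $-\bar\xi$. Then there are $u_0,\dots,u_{N+M}\in\R^V$ such that
\[
\xi(\eps)=\bar\xi+\eps\Big(\sum_{j=1}^{N+M}u_jL_j+u_0\Big)+o(\eps).
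\]
Consequently, for every $e\in E$, with $\beta_j=(A^*u_j)_e$,
\[
\gamma_e(\eps)\sim\rho_e\,\ee^{\beta_0}\,\ee^{-\kappa_e/\eps}\,\eps^{-\beta_1}\prod_{j=1}^{N+M-1}L_j^{\beta_{j+1}} .
\]
\end{theorem}

The proof rests on a lemma about a model equation. Let $\Lg_K$ be the vector space of functions of small $\eps>0$ of the form $\beta_0+\sum_{j=1}^K\beta_jL_j+o(1)$. A vector-valued function belongs to $\Lg_K$ if its coordinates do. If $r\in\Lg_K$ tends to $+\infty$, then $r\sim\beta_jL_j$ for some $1\le j\le K$ with $\beta_j>0$, and so $\log r\in\Lg_{K+1}$.

We use two known facts.
\begin{enumerate}[(F1)]
\item If $T$ is a matrix of full column rank, then $(T^\top WT)^{-1}T^\top W$ is bounded uniformly over all positive definite diagonal matrices $W$ \cite{Ste,Todd}.
\item A real function of $\eps>0$ that is first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$ is monotone near $0$, and so has a limit in $[-\infty,+\infty]$. This follows from Wilkie's o-minimality theorem \cite{Wil} and the monotonicity theorem \cite[Chapter~3]{vdD}.
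\end{enumerate}

\begin{lemma}\label{lem:model}
Let $(a_i)_{i\in J}$ be a finite family of rank $k$ in a Euclidean space with product $(\cdot,\cdot)$ and norm $|\cdot|$. For $b\in\R^J$, the equation
\begin{equation}\label{model}
u+\sum_{i\in J}y_ia_i=0,\qquad y_i=\exp\big((a_i,u)+b_i\big),
\end{equation}
has a unique solution $u(b)$. If $b(\cdot)\in\Lg_K$, then $u(b(\cdot))\in\Lg_{K+k}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the map $b\mapsto u(b)$ is globally Lipschitz.}
Equation \eqref{model} characterizes the minimizer of the strongly convex function $\frac12|u|^2+\sum_i\exp((a_i,u)+b_i)$. This minimizer is smooth in $b$ by the implicit function theorem. Differentiating \eqref{model} in a direction $\dot b$ shows that $\dot u$ minimizes
\[
v\mapsto|v|^2+\sum_iy_i\big((a_i,v)+\dot b_i\big)^2 .
\]
This is a weighted least squares problem for the injective map $Tv=(v,((a_i,v))_i)$. By (F1), $|\dot u|\le C\|\dot b\|$ with $C$ independent of $b$.

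If $b\preceq0$, comparison with $u=0$ gives $|u(b)|^2\le2|J|$. The Lipschitz bound between $b$ and $\min(b,0)$ then gives, for every $b$,
\begin{equation}\label{ubound}
|u(b)|\le C\big(1+\max\nolimits_i(b_i)_+\big).
\end{equation}

\emph{Step 2: one coordinate of $u$.}
We argue by induction on $k$, for all $K$ at once. If $k=0$, then $u=0$. Let $k\ge1$, and discard the indices with $a_i=0$. By Step~1 we may drop the $o(1)$ terms of $b$. Then $b$, $u$ and $y$ are definable functions of $\eps$, so (F2) provides all the limits used below.

For small $\eps$, the function $r=\max_ib_i$ coincides with one fixed $b_i$, so $r\in\Lg_K$. If $r$ is bounded above, then $u$ is bounded by \eqref{ubound}. It therefore converges, and we are done.

Suppose that $r\to+\infty$, so that $|u|\lesssim r$. Put $Y=\sum_iy_i$ and $\pi_i=\lim y_i/Y$; then $\sum_i\pi_i=1$. From \eqref{model} we get $|u|\lesssim Y$ and $r\le\log Y+C|u|\lesssim Y$. So $Y/r$ has a limit $\ell\in(0,+\infty]$.
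\begin{itemize}
\item If $\ell<+\infty$, then $\log Y=\log r+\log\ell+o(1)\in\Lg_{K+1}$.
\item If $\ell=+\infty$, then $\sum_i\pi_ia_i=-\lim u/Y=0$. Therefore
\[
\sum_i\pi_ib_i=\sum_i\pi_i\log y_i=\log Y+\sum_{i:\,\pi_i>0}\pi_i\log\pi_i+o(1),
\]
and $\log Y\in\Lg_K$.
\end{itemize}
Choose $i_0$ with $\pi_{i_0}>0$. In both cases,
\[
(a_{i_0},u)=\log Y+\log\pi_{i_0}-b_{i_0}+o(1)\in\Lg_{K+1}.
\]

\emph{Step 3: projection.}
Write $u=ta_{i_0}+u'$ with $u'\perp a_{i_0}$; then $t\in\Lg_{K+1}$. Let $a_i'$ be the projection of $a_i$ onto $a_{i_0}^\perp$. Projecting \eqref{model} shows that $u'$ solves the same equation for the family $(a'_i)$, which has rank $k-1$, and for $b_i'=b_i+t(a_i,a_{i_0})\in\Lg_{K+1}$. By induction, $u'\in\Lg_{K+k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logs}]
Equip $\R^V$ with the product $(u,u')=\inp{Qu}{u'}$, and let
\[
U=\{u:(A^*u)_e=0\text{ for all }e\in S\}.
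\]
Write $d=u+v$ with $u\in U$ and $v\in U^\perp$. The map $v\mapsto((A^*v)_e)_{e\in S}$ is injective on $U^\perp$, and $(A^*v)_e=\log(\gamma_e(\eps)/\rho_e)$ converges for $e\in S$. So $v$ converges.

For $e\in D$, define $a_e\in U$ by $(a_e,u')=(A^*u')_e$ for all $u'\in U$. These vectors are orthogonal to $(1_\X,-1_\Y)\in\ker A^*\subseteq U$, so their rank is at most $N+M-1$.

Let $\theta>0$ be the H\"older exponent. By \eqref{apriori}, $\|(Q_\eps-Q)d\|\lesssim(\eps L)^\theta L\to0$. We divide \eqref{lin} by $\eps$, test it against the vectors of $U$, and use \eqref{expsmall}. This gives
\[
\zeta:=u+\sum_{e\in D}\frac{\gamma_e(\eps)}\eps\,a_e\longrightarrow0 .
\]
By \eqref{gibbs}, for $e\in D$ we have $\gamma_e(\eps)/\eps=\exp((a_e,u-\zeta)+b_e)$, where
\[
b_e=L+\log\rho_e+(A^*v)_e+(a_e,\zeta)\in\Lg_1 .
\]
Thus $u-\zeta$ solves \eqref{model}, and Lemma~\ref{lem:model} gives $d\in\Lg_{N+M}$. The equivalent for $\gamma_e(\eps)$ follows from \eqref{gibbs}.
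\end{proof}

\subsection{Asymptotics of the primal trajectory}

\begin{theorem}\label{thm:primal}
Assume \Hreg, and let $u_1,u_0$ be as in Theorem~\ref{thm:dual}.
\begin{enumerate}[(i)]
\item If $D\neq\emptyset$, then $\gamma(\eps)=\bar\gamma+\eps L\,g+o(\eps L)$ for some $g$ satisfying
\[
Ag=-Qu_1,\qquad\sum_{e\in D}g_e=\|u_1\|_Q^2>0 .
\]
\item If $D=\emptyset$ and $\bar\gamma_e\ne\rho_e$ for some $e\in S$, then $\gamma(\eps)=\bar\gamma+\eps g+o(\eps)$ for some $g$ satisfying $Ag=-Qu_0\ne0$.
\item If $D=\emptyset$ and $\bar\gamma_e=\rho_e$ for all $e\in S$, then $\|\gamma(\eps)-\bar\gamma\|\asymp\ee^{-\kappa_*/\eps}$ and $\|\xi(\eps)-\bar\xi\|\lesssim\ee^{-\kappa_*/\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The family $g(\eps)=h/(\eps L)$ is bounded. Each cluster point $g$ satisfies \eqref{limitkkt} with $u=u_1$, whence
\[
\sum_{e\in D}g_e=-\inp g{A^*u_1}=\|u_1\|_Q^2 .
\]
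It remains to show that there is only one cluster point. Let $g(\eps_j)\to g$ and $g(\eps'_j)\to g'$, and put $w=g'-g$. Then $w$ is supported in $I_0$, $Aw=0$ and $\sum_{e\in D}w_e=0$. By \eqref{gibbs}, for all small $\eps$,
\begin{equation}\label{orth}
0=\inp w{A^*d}=\sum_{e\in S}w_e\log\frac{\gamma_e(\eps)}{\rho_e}+\sum_{e\in D}w_e\log\frac{g_e(\eps)}{\rho_e}.
\end{equation}
The sum over $S$ converges as $\eps\to0$. Subtracting the identities at $\eps'_j$ and $\eps_j$ gives
\[
\sum_{e\in D}(g'_e-g_e)\big(\log g_e(\eps_j')-\log g_e(\eps_j)\big)\longrightarrow0 .
\]
Every term with $g'_e\ne g_e$ has a limit in $(0,+\infty]$. Hence $w=0$ on $D$.

Subtracting from \eqref{orth} its limit now gives $\sum_{e\in S}w_e\log(\gamma_e(\eps)/\bar\gamma_e)=0$. We divide by $\eps L$ and pass to the limit along each of the two sequences:
\[
\sum_{e\in S}\frac{w_eg_e}{\bar\gamma_e}=\sum_{e\in S}\frac{w_eg'_e}{\bar\gamma_e}=0 .
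\]
So $\sum_{e\in S}w_e^2/\bar\gamma_e=0$, and $w=0$.

(ii) Each cluster point $g$ of the bounded family $h/\eps$ is supported in $S$ and satisfies $Ag=-Qu_0$. The difference $w$ of two of them satisfies \eqref{orth} with $D=\emptyset$. The last paragraph, with $\eps$ in place of $\eps L$, gives $w=0$. The constraints defining $u_0$ exclude $u_0=0$.

(iii) Here $d\to u_0=0$. So $\gamma_e(\eps)\sim\rho_e\ee^{-\kappa_e/\eps}$ for $e\notin S$, which gives the lower bound. For $e\in S$ we have $h_e(A^*d)_e=h_e\log(\gamma_e(\eps)/\bar\gamma_e)\ge0$. By \eqref{lin},
\[
\eps\inp{Q_\eps d}d=-\inp h{A^*d}\le-\sum_{e\notin S}\gamma_e(\eps)(A^*d)_e\lesssim\ee^{-\kappa_*/\eps}\|d\| .
\]
Thus $\eps\|d\|$ and $\|Ah\|$ are $O(\ee^{-\kappa_*/\eps})$, and \eqref{transfer} concludes.
\end{proof}

\begin{remark}
For $F$ as in \cite{NPT}, the problem is nondegenerate for almost every cost. Indeed, for a proper convex $f$ and almost every $v$, any minimizer $x$ of $f-\inp v\cdot$ satisfies $v\in\ri\partial f(x)$ \cite[Corollary~3.5]{DL}. Take $v=-c$, and let $f=F\circ A$ on the orthant and $f=+\infty$ outside. As $F$ is differentiable at $\bar p$, the conclusion reads $\kappa_e>0$ for all $e\notin S$. So the plans converge at rate $O(\eps)$ for almost every cost, in line with the experiments of \cite{NPT}.
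\end{remark}

\section{Explicit bounds for arbitrary Csisz\'ar divergences}\label{sec:sep}

We now assume \Hsep{} instead of \Hreg. Neither the optimal marginals nor the potentials need be unique. Recall that $P_z=\partial f_z^*(-\bar\xi_z)$, and define
\[
\omega_z(r)=\sup\big\{\dist(t,P_z):t\in\partial f_z^*(s),\ |s+\bar\xi_z|\le r\big\},\qquad\omega=\sum_{z\in V}\omega_z .
\]
By the one-sided continuity of one-sided derivatives of convex functions, $\omega(r)\to0$ as $r\to0$. We also set
\[
B=\max\big(1,\|\bar\gamma/\rho\|_\infty\big),\qquad R=B^2\|\rho\|_\infty .
\]
For instance, $R=1$ if $\rho=1$ and $\bar\gamma$ has mass at most $1$.

\begin{theorem}\label{thm:sep}
Assume \Hsep. For all $\eps>0$, $0\le r<\kappa_*$ and $z\in V$,
\begin{align}
\|\gamma(\eps)-\bar\gamma\|_1&\le2n\big(\omega(r)+NMR\,\ee^{-r/(n\eps)}\big),\label{sepprimal}\\
|p_z(\eps)-\bar p_z|&\le NMR\,\exp\Big(-\frac{|\xi_z(\eps)-\bar\xi_z|}{n\eps}\Big).\label{sepdual}
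\end{align}
\end{theorem}

\begin{proof}
For each term of the decomposition in Lemma~\ref{lem:dec}, put
\[
\sigma_k=\sum_{e\text{ used by }w_k}\kappa_e+\sum_{z\text{ end of }w_k}|\xi_z(\eps)-\bar\xi_z|\ \ge0 .
\]
We claim that
\begin{equation}\label{light}
\lambda_k\le R\,\ee^{-\sigma_k/(n\eps)} .
\end{equation}
Let us drop the index $k$. If $w_e=1$, then $\gamma_e(\eps)\ge h_e\ge\lambda$. If $w_e=-1$, then $\gamma_e(\eps)<\bar\gamma_e\le B\rho_e$, and in particular $\kappa_e=0$. The monotonicity of $\partial f_z$ gives $(\xi_z(\eps)-\bar\xi_z)(Ah)_z\le0$, and $Aw$ conforms to $Ah$. With \eqref{gibbs} we obtain
\[
\frac\sigma\eps=\frac{\inp\kappa w}\eps-\inp{Aw}d=-\inp w{\log(\gamma(\eps)/\rho)}\le n_-\log B+n_+\log\frac{\|\rho\|_\infty}\lambda .
\]
If $n_+\ge1$, then $n_-\le2n_+$ by \eqref{count}. So $\sigma/\eps\le n_+\log(R/\lambda)$, and \eqref{light} follows from $n_+\le n$. If $n_+=0$, then $w$ is a single negative edge $e$, and $\lambda\le\bar\gamma_e\le R/B$. So $\sigma/\eps\le\log B\le\log(R/\lambda)$, and \eqref{light} holds again.

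Summing \eqref{light} over the paths with an end at $z$ gives \eqref{sepdual}, by \eqref{weights}.

The terms with $\sigma_k>r$ have total weight at most $NMR\,\ee^{-r/(n\eps)}$. A term with $\sigma_k\le r<\kappa_*$ is supported in $I_0$. By Lemma~\ref{lem:exchange} it has a blocked end $z$, and $|\xi_z(\eps)-\bar\xi_z|\le r$ there. Since $p_z(\eps)\in\partial f_z^*(-\xi_z(\eps))$, the total weight of the paths with an end at such a vertex is
\[
|(Ah)_z|=\dist(p_z(\eps),P_z)\le\omega_z(r).
\]
So the terms with $\sigma_k\le r$ have total weight at most $\omega(r)$. Now \eqref{weights} gives \eqref{sepprimal}.
\end{proof}

\begin{corollary}\label{cor:sep}
Assume \Hsep.
\begin{enumerate}[(i)]
\item Suppose that each $f_z$ is either $\mathcal C^2$ near $\bar p_z$ with $f_z''(\bar p_z)>0$, or piecewise linear-quadratic with finitely many pieces. Then $\|\gamma(\eps)-\bar\gamma\|\lesssim\eps L$.
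\item If all the $f_z$ are polyhedral, then $\|\gamma(\eps)-\bar\gamma\|\lesssim\ee^{-a/\eps}$ for some $a>0$.
\item If $f_z$ has a Lipschitz derivative near $\bar p_z$, then $|\xi_z(\eps)-\bar\xi_z|\le n\eps L+O(\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), either $f_z^*$ is $\mathcal C^2$ near $-\bar\xi_z$, or the graph of $\partial f_z^*$ is a polygonal line. So $\omega(r)=O(r)$, and we take $r=n\eps L$ in \eqref{sepprimal}. In (ii) these graphs are staircases, so $\omega(r)=0$ for some $r\in(0,\kappa_*)$. In (iii), let $t=|\xi_z(\eps)-\bar\xi_z|$. Then $t\lesssim|p_z(\eps)-\bar p_z|\lesssim\ee^{-t/(n\eps)}$ by \eqref{sepdual}. If $t\ge\eps$, this gives $t\le n\eps(L+O(1))$.
\end{proof}

Part (i) covers the Kullback--Leibler, reverse Kullback--Leibler, Hellinger and Jensen--Shannon penalties, for which $\bar p\succ0$ because $\partial f_z(0)=\emptyset$. It also covers $\chi^2$, total variation, interval or equality constraints, and any mixture of these. Part (ii) recovers the exponential rate familiar from linear programming \cite{CS,Weed}.

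\section{Examples and optimality}\label{sec:ex}

\subsection{Kullback--Leibler divergence}\label{sec:KL}

Let $f_z(t)=\tau t(\log(t/q_z)-1)$ on $\R_+$, with $\tau>0$ and $q=(\mu,\nu)\succ0$. Then $f_z^*(s)=\tau q_z\ee^{s/\tau}$, and the assumptions of \cite{NPT} hold. With $m=\|\bar\gamma\|_1$ we have $\omega(r)=2m(\ee^{r/\tau}-1)$. Whenever $0\le n\eps L<\kappa_*$, Theorem~\ref{thm:sep} gives
\[
\|\gamma(\eps)-\bar\gamma\|_1\le4nm\big(\ee^{n\eps L/\tau}-1\big)+2nNMR\,\eps .
\]
Together with Corollary~\ref{cor:sep}(iii), this shows that for every cost
\begin{equation}\label{KLupper}
\lim_{\eps\to0}\frac{\|\gamma(\eps)-\bar\gamma\|_1}{\eps L}\le\frac{4n^2m}\tau,\qquad\lim_{\eps\to0}\frac{\|\xi(\eps)-\bar\xi\|_\infty}{\eps L}\le n .
\end{equation}
The limits exist by Section~\ref{sec:asym}.

For a matching example, fix $n\ge2$ and $m>0$. Let $\X$ and $\Y$ be copies of $\{1,\dots,n\}$, and take
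\[
c_{i,j}=(i-j)^2,\qquad\mu_i=\frac mn\,\ee^{-i/\tau},\qquad\nu_j=\frac mn\,\ee^{j/\tau}.
\]
Let $\bar\xi=((-i)_i,(j)_j)$. All entries of $\nabla F^*(-\bar\xi)$ equal $m/n$. The slack $\kappa_{i,j}=(j-i)(j-i-1)$ is nonnegative and vanishes exactly for $j\in\{i,i+1\}$. The only plan on these edges with all marginals equal to $m/n$ is the diagonal one. So $\bar\xi$ is the dual solution, $S$ is the diagonal, $D=\{(i,i+1):i<n\}$ and $Q=\frac m{n\tau}\mathrm{Id}$.

The constraints in Theorem~\ref{thm:dual}(i) read $u=(a,-a)$ with $a_{i+1}-a_i\ge1$. Since
\[
n\sum_ia_i^2=\Big(\sum_ia_i\Big)^2+\sum_{i<j}(a_j-a_i)^2,
\]
the minimizer is $a_i=i-\frac{n+1}2$, and $\|u_1\|_Q^2=m(n^2-1)/(6\tau)$. By Theorems~\ref{thm:dual} and~\ref{thm:primal}, for any $\rho$,
\[
\lim_{\eps\to0}\frac{\|\gamma(\eps)-\bar\gamma\|_1}{\eps L}\ge\frac{(n^2-1)m}{6\tau},\qquad\lim_{\eps\to0}\frac{\|\xi(\eps)-\bar\xi\|_\infty}{\eps L}=\frac{n-1}2 .
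\]
Both bounds in \eqref{KLupper} are thus optimal up to absolute factors. The example also disproves the estimate $\|\xi(\eps)-\bar\xi\|\lesssim\eps$.

\subsection{A quadratic penalty with all the iterated logarithms}

Let $N,M$ be arbitrary, $k=N+M-1$ and $\rho=1$. Let $e_1,\dots,e_k$ be the edges of a spanning tree. Set $c=0$ on the tree and $c=1$ elsewhere. The columns $v_1,\dots,v_k$ of $A$ indexed by the tree are linearly independent, and the matrix $(\min(i,j))_{i,j\le k}$ is positive definite. So there is a positive definite $\Lambda$ on $\R^V$ with $\inp{\Lambda v_i}{v_j}=\min(i,j)$.

The penalty $F(p)=\frac12\inp{\Lambda p}p$ satisfies the assumptions of \cite{NPT} and of Theorem~\ref{thm:logs}. We have $\bar\gamma=0$, $\bar\xi=0$ and $\xi(\eps)=-\Lambda A\gamma(\eps)$. Put $y_i=\gamma_{e_i}(\eps)/\eps$. By \eqref{gibbs} and \eqref{expsmall},
\[
\log y_i-L=(A^*d)_{e_i}=-\sum_{j=1}^k\min(i,j)\,y_j+o(1).
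\]
With the convention $y_0=L_0=1/\eps$, successive differences give
\[
\log y_i+\sum_{j=i}^ky_j=\log y_{i-1}+o(1),\qquad1\le i\le k .
\]
If $y_{i-1}\le L_{i-1}$, then $y_i+\log y_i\le L_i+o(1)$, which forces $y_i\le L_i$ for small $\eps$. By induction this bound holds for all $i$. If moreover $y_{i-1}\sim L_{i-1}$, the same identity gives $y_i\ge L_i-O(L_{i+1})$. By a second induction, $y_i\sim L_i$ for all $i$. Therefore
\[
\gamma_{e_i}(\eps)\sim\eps L_i,\qquad(A^*d)_{e_i}=-L_1+L_{i+1}+o(1),\qquad1\le i\le N+M-1 .
\]
So the vectors $u_1,\dots,u_{N+M}$ of Theorem~\ref{thm:logs} are all nonzero.

\subsection{General entropy functions}

Let $\phi:\R\to[0,+\infty]$ be convex and lower semicontinuous, with $\dom\phi\subseteq\R_+$ and $\{\phi=0\}=\{1\}$. Define
\[
\omega_\phi(r)=\sup\{|t-1|:t\in\partial\phi^*(s),\ |s|\le r\},\qquad\Theta(\eps)=\inf_{0\le r<1}\big(\omega_\phi(r)+\ee^{-r/\eps}\big).
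\]

\begin{proposition}
Let $N=M=2$, $\rho=1$, $F(p)=\sum_z\phi(p_z)$, $c_{2,1}=1$, and $c=0$ on the other three edges. For small $\eps$,
\[
\tfrac12\,\Theta(\eps/3)\le\|\gamma(\eps)-\bar\gamma\|_1\le16\,\Theta(2\eps).
\]
\end{proposition}

\begin{proof}
Hypothesis \Hst{} holds with a constant $\gamma^\circ$. The plan $\bar\gamma$ is the identity matrix, and we may take $\bar\xi=0$. Then $\kappa_*=R=1$ and $\omega=4\omega_\phi$, so the upper bound is \eqref{sepprimal}.

Let $\delta=\|h\|_1$, which is positive and tends to $0$, and let $r=\frac\eps3\log(1/\delta)$. Write $\xi(\eps)=(\varphi,\psi)$ and $\gamma=\gamma(\eps)$. For small $\eps$, \eqref{kkteps} gives
\[
\varphi_1+\psi_2=\eps\log\gamma_{1,2}\le-3r,\qquad
\varphi_2+\psi_1=\eps\log\frac{\gamma_{1,1}\gamma_{2,2}}{\gamma_{1,2}}\ge3r+2\eps\log(1-\delta)>2r .
\]
Also $\varphi_2+\psi_1=1+\eps\log\gamma_{2,1}<1$, so $r<1$. There are thus vertices $z,z'$ with $-\xi_z(\eps)>r$ and $-\xi_{z'}(\eps)<-r$. By monotonicity, every $t\in\partial\phi^*(s)$ with $|s|\le r$ lies between $p_{z'}(\eps)$ and $p_z(\eps)$, and so $|t-1|\le\delta$. Hence $\omega_\phi(r)\le\delta$. Since $\ee^{-3r/\eps}=\delta$, we get $\Theta(\eps/3)\le2\delta$.
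\end{proof}

For $\phi(t)=|t-1|^s$ on $\R_+$ with $s>1$, one has $\omega_\phi(r)=(r/s)^{1/(s-1)}$ and $\Theta(\eps)\asymp(\eps L)^{1/(s-1)}$. So the general rate in Proposition~\ref{prop:growth} is optimal for every $s$.

\end{document}
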